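# On the number of factorizations needed to solve convex trust-region and regularised subproblems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Direct methods for trust-region and regularised subproblems can save factorizations by performing more solves with each. We determine the optimal rate of exchange, in exact arithmetic, when the Hessian has its spectrum in a known interval $[1,\kappa]$ and is accessed only through products, shifted factorizations and solves. For any fixed number $k$ of factorizations, an accurate step costs $\kappa^{1/E_k}$ products and solves in the worst case, up to logarithmic factors. For the trust-region problem, $E_k=2^{k+2}-2$. For cubic regularisation, $E_k=2,10,46,198,\dots$ is one less than the Lucas number of index $3k+2$. We find the exponents for every regularisation power $2<p\le3$. The upper bounds come from a deterministic algorithm. The lower bounds hold in sufficiently large dimension for all randomized methods that fail with probability at most $2^{-k-2}$, even if the eigenvalues of the Hessian are known.

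## 1 Introduction

Let $H\in\mathbb R^{n\times n}$ be symmetric, $c\in\mathbb R^n$, $\Delta,\sigma>0$ and $p>2$. Trust-region and regularisation methods [11, 12] obtain their steps from the problems

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad c^Tx+\tfrac12x^THx\quad\text{subject to}\quad\|x\|\le\Delta \tag{1.1}$$

and

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad c^Tx+\tfrac12x^THx+\tfrac\sigma p\|x\|^p. \tag{1.2}$$

We study the strictly convex case, scaled so that

$$I\preceq H\preceq\kappa I \tag{1.3}$$

for a known $\kappa\ge3$. The solution satisfies $(H+\lambda_*I)x_*=-c$, so one factorization would suffice if the multiplier $\lambda_*$ were known.

The direct methods of Gay [8] and Moré and Sorensen [11] search for $\lambda_*$ by factorizing $H+\lambda I$ at a sequence of shifts. Dollar, Gould and Robinson [7] reduce the number of factorizations for both problems by spending a few extra solves on each, since solves are usually much cheaper. We ask how far this exchange can be taken by any method, and whether the answer is the same for the two problems.

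Several points on the trade-off are known. Krylov methods [9] use no factorization and of order $\sqrt\kappa$ products per digit; see [3, 15] for upper and lower bounds. Al Daas and Gould [1] use one factorization and an extended Krylov subspace, for which the standard theory [10] gives order $\kappa^{1/4}$. Rational Krylov methods with $k$ repeated poles, fixed in advance, have exponents that decay like $1/k$; see [2]. At the other extreme, Ye [16] obtains a doubly logarithmic number of iterations by combining bisection with Newton's method.

We show that, with $k$ adaptively chosen shifts, the optimal number of products and solves for an accurate step is as follows, up to logarithmic factors and constants depending on $k$.

| factorizations $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| trust region | $\kappa^{1/2}$ | $\kappa^{1/6}$ | $\kappa^{1/14}$ | $\kappa^{1/30}$ | $\kappa^{1/62}$ |
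| cubic regularisation | $\kappa^{1/2}$ | $\kappa^{1/10}$ | $\kappa^{1/46}$ | $\kappa^{1/198}$ | $\kappa^{1/842}$ |

The lower bounds require a large dimension and a small failure probability, and they concern methods that use their factors only to solve linear systems. The denominators grow like $2^k$ in the first row and like $(2+\sqrt5)^k$ in the second. Thus, with a polylogarithmic number of solves, cubic regularisation asymptotically needs fewer than half as many factorizations as the trust-region problem.

Part of this gain comes from slope bounds for the secular equation, used as in the envelope method for scalar contractions of Sikorski and Woźniakowski [14]. That argument gives growth $4^k$. The rest comes from the inner product of two trial steps on opposite sides of the solution. Our lower bound shows that no further information can improve the exponent. Its use of random rotations and matched moments follows work on the complexity of matrix-vector products [4, 5, 13]. The new part is a tree of problems that remain indistinguishable under adaptively chosen shifts.

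The model and the main theorem are stated in §2. We give the algorithm in §3 and the lower bound in §4, and comment on scope in §5. Three technical lemmas are proved in the appendices.

**Notation:** $\|\cdot\|$ is the Euclidean norm and logarithms are natural. We put $\theta=0$ for (1.1) and $\theta=1/(p-2)$ for (1.2), and write

$$\gamma\stackrel{\rm def}{=}1+2\theta,\qquad \omega\stackrel{\rm def}{=}\frac{\theta}{1+\theta},\qquad x(\lambda)\stackrel{\rm def}{=}-(H+\lambda I)^{-1}c .$$

## 2 Theoretical considerations

### 2.1 The model and the main result

A method is given all of the data except $H$. It may *factorize* $H+\lambda I$ for any real $\lambda$, and so learn the inertia and determinant of this matrix. It may also perform *vector operations* on arbitrary vectors $y$. These are products $Hy$, and solves $(H+\lambda I)^{-1}y$ with any nonsingular matrix factorized earlier. Choices may be adaptive and random, and all other computation is exact and free. The entries of the factors are not available, since they would determine $H$.

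A *$(k,N)$ method* uses at most $k$ factorizations and $N$ vector operations. An *$\epsilon$-solution* is a vector $x$ with $\|x-x_*\|\le\epsilon\|x_*\|$. For (1.1), projection onto the trust region makes such a vector feasible without increasing its error.

Define $\ell_{-1}=\ell_0=0$ and, for $j\ge0$,

$$h_j=(1+\theta)\ell_j+\theta\ell_{j-1},\qquad \ell_{j+1}=2+(1+\theta)\ell_j+h_j,\qquad E_j=2(1+h_j). \tag{2.1}$$

Eliminating $\ell_j$ and $h_j$ gives

$$E_0=2,\qquad E_1=6+4\theta,\qquad E_j=2(1+\theta)(E_{j-1}+1)+\theta E_{j-2}. \tag{2.2}$$

If $\theta=0$, then $E_k=2^{k+2}-2$. If $p=3$, the numbers $E_k+1=3,11,47,199,\dots$ satisfy $z_k=4z_{k-1}+z_{k-2}$, and are the Lucas numbers of index $3k+2$. In general $E_k=\Theta(\beta^k)$, where

$$\beta\stackrel{\rm def}{=}1+\theta+\sqrt{(1+\theta)^2+\theta}.$$

**Theorem 2.1** Let $k\ge0$, and consider problems that satisfy (1.3).

(i) For (1.1), and for (1.2) with any $p>2$, Algorithm 3.1 below is a deterministic $(k,N)$ method that finds an $\epsilon$-solution for any given $\epsilon\in(0,1]$, with

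$$N=(k+1)\left\lceil3\kappa^{1/E_k}\log(13/\epsilon)\right\rceil .$$

(ii) Consider (1.1) with $\epsilon\le1/(2\kappa)$, or (1.2) with $2<p\le3$ and $\epsilon\le1/2$. There is a constant $C$, depending only on $\theta$, with the following property. Suppose that $n\ge C\,32^k(N+\log\kappa)^5$, and that a $(k,N)$ method finds an $\epsilon$-solution with probability at least $1-2^{-k-2}$ for every problem of dimension $n$. Then

$$N+\log\kappa\ge C^{-(k+1)}\kappa^{1/E_k}.$$

This remains true if the method is told all the eigenvalues of $H$.

For fixed $k$, $p\le3$ and $\epsilon\le1/2$, the two bounds for (1.2) agree up to a constant as $\kappa\to\infty$. For (1.1) with $\epsilon=1/(2\kappa)$, they agree up to a factor $\log\kappa$. Reading them in the other direction determines the number of factorizations to within an additive constant.

**Corollary 2.2** Consider (1.1), or (1.2) with fixed $p\in(2,3]$, under (1.3). Let $\kappa$ be sufficiently large, $\epsilon=1/(2\kappa)$, $\log^2\kappa\le N\le\kappa$ and $n\ge N^8$. The least $k$ for which a deterministic $(k,N)$ method always finds an $\epsilon$-solution is

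$$\log_\beta\left(\frac{\log\kappa}{\log N}\right)+O(1).$$

Here $\beta=2$ for (1.1), and $\beta=2+\sqrt5$ for $p=3$.

**Proof.** Take the least $k$ with $E_k\ge4\log\kappa/\log N$. Part (i) then uses $O(N^{1/4}\log\kappa\log\log\kappa)$ vector operations, which is at most $N$ for large $\kappa$.

For the converse we may assume $k\le\log_2\log\kappa$, since $\beta\ge2$. The dimension condition in (ii) then holds, and $k+1=O(\log N)$. Hence $\log\kappa=O(E_k\log N)$. □

### 2.2 The secular function

Rescaling $x$ and $c$ changes neither $H$ nor relative errors, so we assume from now on that $\Delta=\sigma=1$. We also assume $c\ne0$. For $\lambda\ge0$, let

$$G(\lambda)\stackrel{\rm def}{=}\log\frac{\lambda^\theta}{\|x(\lambda)\|},$$

where $0^0=1$. This function is strictly increasing. The optimality conditions [7, Thms. 2.2 and 2.3] say that $x_*=x(\lambda_*)$, where $G(\lambda_*)=0$. The one exception is (1.1) with $G(0)>0$, for which $\lambda_*=0$.

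**Lemma 2.3**

(i) $\theta\le\frac{d}{ds}G(e^s)\le1+\theta$ for all $s$.

(ii) If $|G(\lambda)|\le\eta$, then $\|x(\lambda)-x_*\|^2\le(e^{2\eta}-1)\|x_*\|^2$.

(iii) If $0<\mu\le\lambda\le\nu$, then

$$\lambda\|x(\lambda)\|^2\le\nu\,x(\mu)^Tx(\nu)\le2\nu\|x(\nu)\|\,\|x(\lambda)\|+\frac{4\lambda^2}{\mu}\|x(\lambda)\|^2 .$$

**Proof.** We work in an eigenbasis of $H$. The component of $x(\lambda)$ for the eigenvalue $t$ is a fixed multiple of $1/(t+\lambda)$. Part (i) follows from $0\le\lambda/(t+\lambda)\le1$.

For (ii), monotonicity and the optimality conditions place $\|x_*\|$ between $\|x(\lambda)\|$ and $\lambda^\theta$. Corresponding components of $x(\lambda)$ and $x_*$ have the same sign, and one of the vectors dominates the other in modulus in every component. Therefore

$$\|x(\lambda)-x_*\|^2\le\big|\,\|x(\lambda)\|^2-\|x_*\|^2\big|\le(e^{2\eta}-1)\|x_*\|^2 .$$

For (iii), the quantity $\nu/((t+\mu)(t+\nu))$ is at least $\lambda/(t+\lambda)^2$. It is at most $2\nu/((t+\lambda)(t+\nu))$ when $t\ge\lambda$, and at most $1/\mu\le4\lambda^2/(\mu(t+\lambda)^2)$ when $t<\lambda$. Sum over the components and use the Cauchy–Schwarz inequality. □

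## 3 Algorithmic considerations

In this section

$$w=\frac{\log\kappa}{1+h_k},\qquad \delta=\frac{\epsilon^2}{20},\qquad s_*=\log\lambda_*\in[-\infty,\infty),$$

so that $e^{w/2}=\kappa^{1/E_k}$.

### 3.1 What one factorization provides

For $0\le u_-<u_+\le\infty$, the *window* $[u_-,u_+]$ is the set of $\lambda$ with $u_-\le\log\lambda\le u_+$. If $u_-=0$, we extend it down to $\lambda=0$. The next lemma is the usual Chebyshev estimate, applied to all shifts in a window at once.

**Lemma 3.1** Suppose that either $u_+-u_-=2w+3$, or $u_-=\log\kappa-w$ and $u_+=\infty$. Let $N_0=\lceil3e^{w/2}\log(13/\epsilon)\rceil$. Using $N_0$ vector operations, with one factorization in the first case and none in the second, we can obtain vectors $\tilde x(\lambda)$ for all $\lambda$ in the window. They depend continuously on $\lambda$. In an eigenbasis of $H$, they approximate each component of $x(\lambda)$ with relative error at most $\delta/4$.

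**Proof.** In the first case, factorize at $\bar\lambda=e^{(u_-+u_+)/2}$ and put

$$Y=I+(\lambda-\bar\lambda)(H+\bar\lambda I)^{-1},\qquad y_0=\frac{1+\lambda}{1+\bar\lambda}.$$

In the second, put $Y=(H+\lambda I)/(\kappa+\lambda)$ and $y_0=(1+\lambda)/(\kappa+\lambda)$. In both cases the spectrum of $Y$ lies between $y_0$ and $1$, and

$$\max(y_0,1/y_0)\le2e^{w+3/2}\le9e^w .$$

Let $P$ be the Chebyshev polynomial of degree $N_0$ for this interval, scaled so that $P(0)=1$; if $y_0=1$, take its limit $(1-y)^{N_0}$. On the interval,

$$|P|\le2\exp\left(-\tfrac23N_0e^{-w/2}\right)\le\delta/4 .$$

Set $\tilde x(\lambda)=(I-P(Y))x(\lambda)$. This is a polynomial in $Y$ of degree $N_0-1$ applied to $Yx(\lambda)$, and $Yx(\lambda)$ equals $-(H+\bar\lambda I)^{-1}c$ or $-c/(\kappa+\lambda)$. So $\tilde x(\lambda)$ is a known combination of the vectors in a single Krylov sequence that does not depend on $\lambda$. □

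Let $\tilde G$ be defined like $G$, with $\tilde x$ in place of $x$. Then $|\tilde G-G|\le\delta$. Since $x(\mu)^Tx(\nu)$ is a sum of nonnegative terms, its logarithm is also obtained with error at most $\delta$, even if $\mu$ and $\nu$ lie in different windows.

To *probe* a window means to apply Lemma 3.1 and then do the following.

- If $|\tilde G(\lambda)|\le\delta$ somewhere in the window, stop with $\tilde x(\lambda)$. Lemma 2.3(ii) gives $\|x(\lambda)-x_*\|\le\frac12\epsilon\|x_*\|$, so $\tilde x(\lambda)$ is an $\epsilon$-solution.
- If $\tilde G>\delta$ throughout and $u_-=0$, then $\lambda_*=0$. Stop with the $\epsilon$-solution $\tilde x(0)$.
- Otherwise, by continuity, either $\tilde G>\delta$ throughout or $\tilde G<-\delta$ throughout. Report $s_*<u_-$ or $s_*>u_+$ respectively.

In particular, probing a window that contains $\lambda_*$ always produces an $\epsilon$-solution.

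### 3.2 Placing the shifts

The algorithm maintains bounds $a$ and $b$ on $s_*$. The index $j$ counts the factorizations that remain after the current probe. When $\theta=0$, a positive number divided by $\theta$ is read as $+\infty$.

---

**Algorithm 3.1: Solve (1.1) or (1.2) with $k$ factorizations**

Set $a=0$. For $j=k,k-1,\dots,0$:

1. Set $u_-=a+wh_j$. Set $u_+=\infty$ if $j=k$, and $u_+=u_-+2w+3$ otherwise.
2. Probe the window $[u_-,u_+]$, and exit if this gives a solution.
3. *Downward step.* If $s_*<u_-$, set $v=u_-$ and $g=\tilde G(e^v)$, store $\tilde x(e^v)$, and set
$$b\leftarrow v-\frac{g-\delta}{1+\theta},\qquad a\leftarrow\max\left(a,\;v-\frac{g+\delta}\theta\right).$$
4. *Upward step.* If $s_*>u_+$, set $u=u_+$, $g=-\tilde G(e^u)$ and $\chi=v+\log\big(\tilde x(e^u)^T\tilde x(e^v)\big)$. Then set, in this order,
$$b\leftarrow\min\left(b,\;u+\frac{g+\delta}\theta,\;\frac{\chi+\delta}\gamma\right),\qquad a\leftarrow\max(a,\;b-w\ell_j-3).$$

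---

**Proof of Theorem 2.1(i).** The first window has $u_-=wh_k=\log\kappa-w$, so it needs no factorization, and it cannot lead to an upward step. The operation counts now follow from Lemma 3.1. It remains to show that the algorithm exits.

We claim that whenever iteration $j$ ends without an exit, we have $s_*\le b$, and $a\le s_*$ unless $a=0$. We claim further that after a downward step

$$b-a\le w(\ell_j+\omega\ell_{j-1})+3\quad\text{and}\quad e^v\|x(e^v)\|\le e^{(1+\theta)b}, \tag{3.1}$$

while after an upward step

$$b-a\le w\ell_j+3. \tag{3.2}$$

The proof is by induction over the iterations. By Lemma 2.3(i), the distance from $s_*$ to the nearer edge of the window lies between $(g-\delta)/(1+\theta)$ and $(g+\delta)/\theta$. We shall also use the elementary implication

$$\theta z\le g+\delta\quad\Longrightarrow\quad z-\frac{g-\delta}{1+\theta}\le\frac z{1+\theta}+2\delta . \tag{3.3}$$

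*Downward step.* The distance bounds show that the new $a$ and $b$ are valid. Apply (3.3) with $z=v-a\le wh_j$, using the new $a$. Since $h_j/(1+\theta)=\ell_j+\omega\ell_{j-1}$, this gives the first part of (3.1). The second part is a rearrangement of $G(e^v)\ge g-\delta$.

*Upward step.* Write $b$ for the old upper bound and $b'$ for the new one. We have $u<s_*<v$ and $\|x_*\|=e^{\theta s_*}$. The left inequality in Lemma 2.3(iii) gives $\gamma s_*\le\chi+\delta$, so $d\stackrel{\rm def}{=}b'-s_*\ge0$. Inequality (3.2) holds by construction, and the new $a$ is valid provided that

$$d\le w\ell_j+3. \tag{3.4}$$

Applying (3.3) with $z=b'-u$ gives

$$b'-u\ge(1+\theta)(d-2\delta). \tag{3.5}$$

If the previous step was upward, then (3.2) and (2.1) give $b-u\le(1+\theta)w\ell_j$, and (3.4) follows from (3.5).

If the previous step was downward, then (3.1) and (2.1) give

$$b-u\le(1+\theta+\omega)w\ell_j. \tag{3.6}$$

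Now use the right inequality in Lemma 2.3(iii) and the second part of (3.1). As $\log6+2\delta<2$,

$$\gamma b'\le2+\max\big\{(1+\theta)b+\theta s_*,\;(2+2\theta)s_*-u\big\}.$$

If the first term attains the maximum, then $b-b'\ge\omega d-2$, and we add (3.5). If the second does, then $s_*-u\ge\gamma d-2$, whence $b-u\ge(2+2\theta)d-2$. In both cases

$$b-u\ge(1+\theta+\omega)(d-3),$$

and (3.6) gives (3.4). This proves the claims.

Finally, suppose that iteration $j=0$ is reached. If $k=0$, its window contains every $\lambda\ge0$. Otherwise the claims for $j=1$ give $b-a\le2w+3$, so its window $[a,a+2w+3]$ contains $\lambda_*$. In either case the algorithm exits. □

The inner product is needed only when an upward step follows a downward one. There it improves the contraction factor from $1+\theta$ to $1+\theta+\omega$, which is why (2.2) is a recurrence of second order.

## 4 Lower bounds

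### 4.1 Reduction to moments

Fix at most $A\le n$ distinct positive numbers. Let $T$ be a diagonal matrix of order $n$ whose diagonal entries are these numbers, each occurring at least $\lfloor n/A\rfloor$ times. Let $\tau$ be a nonzero positive measure on them. Define $\bar c$ to have the entry $\sqrt{t\,\tau(\{t\})}$ in the first position where $T$ takes the value $t$, and zeros elsewhere. For a uniformly random orthogonal matrix $U$, put

$$H=I+U^TTU,\qquad c=U^T\bar c . \tag{4.1}$$

The eigenvalues of $H$ do not depend on $\tau$, and

$$\lambda\|x(\lambda)\|^2=\int\frac{\lambda t}{(t+1+\lambda)^2}\,d\tau(t). \tag{4.2}$$

We call $z=-1-\lambda$ the *pole* of the shift $\lambda$. Let $Q_i(t)$ be the product of the factors $t-z$, one for each solve among the first $i$ vector operations. Define the nested spaces

$$\mathcal R_i=\{P/Q_i^4:\ P\text{ is a real polynomial of degree at most }4i+1\}.$$

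The following lemma, proved in Appendix A, says that a method learns essentially nothing about $\tau$ beyond the integrals of these functions.

**Lemma 4.1** For any method that uses at most $N\ge1$ vector operations, there is a randomized simulator, not depending on $\tau$, with the following properties. It produces $c$ (when $i=0$) and the result of the $i$th vector operation using only integrals $\int f\,d\tau$ with $f\in\mathcal R_i$. The law of the simulated run is within $C_0NA^{3/2}n^{-1/2}$ in total variation of the law of the run on (4.1). Here $C_0$ is an absolute constant.

### 4.2 Measures with equal moments

Fix an integer $m\ge1$ and let $D=10m$. All measures below have finite support in $(0,\infty)$. Two signed measures are *equivalent* if they give the same integral to $t^j$ for every integer $|j|\le D$.

For an interval $J=[t_-,t_+]$ with $0<2t_-\le t_+$, let

$$\Omega(J)=\{z\in\mathbb C:\ t_-/4<|z|<4t_+\}.$$

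The *anchors* of $J$ are $m+1$ equally spaced points in each of $[t_-,2t_-]$ and $[t_+/2,t_+]$, endpoints included.

**Lemma 4.2** Let $\tau$ and $\tau'$ be equivalent, with $\tau-\tau'$ supported in $J$. Let $f=P/Q$, where $P$ and $Q$ have degree at most $m$ and $Q$ has no zero in $\Omega(J)$. Then

$$\left|\int f\,d(\tau-\tau')\right|\le2^{1-2m}\,|\tau-\tau'|(J)\max_{\text{anchors }t}|f(t)| .$$

To construct equivalent measures, we must control where mass is placed. A *frame* is a pair of points $(s_-,y_-)$ and $(s_+,y_+)$, called its *posts*, with $|y_+-y_-|\le s_+-s_-$. Its *floor*, *roof* and *interval* are

$$F(s)=\max_\pm\,(y_\pm-|s-s_\pm|),$$

$$R(s)=\min\{y_-+s-s_-,\ \ y_++s_+-s,\ \ \max(y_-,y_+)\},$$

$$J=\left[e^{s_-}/(64D^2),\ 64D^2e^{s_+}\right].$$

Both $F$ and $R$ are 1-Lipschitz. Informally, the three sides of the roof correspond to the three quantities used in §3: the norms of the trial steps on either side, and their inner product. For a function $F$, write

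$$\|\tau\|_F=\int e^{-F(\log t)}\,d|\tau|(t).$$

The next lemma exchanges mass under the roof for mass under the floor.

**Lemma 4.3** For any frame, every signed measure $\tau$ on $J$ is equivalent to a signed measure $\tilde\tau$ on $J$ that has at most $2D+2$ atoms and satisfies $\|\tilde\tau\|_F\le16\|\tau\|_R$.

Lemmas 4.2 and 4.3 are proved in Appendix B.

### 4.3 A tree of problems

From now on $\theta=0$ or $\theta\ge1$, which are the cases in Theorem 2.1(ii). We redefine $w$, and introduce a margin $K$, by

$$w=\log(256D^2),\qquad K=(k+2)\log32 .$$

The region $\Omega(J)$ of a frame is then $\{z: s_--w<\log|z|<s_++w\}$.

Put $L_{-1}=B_{-1}=0$ and, for $j\ge0$,

$$L_j=w\ell_j+K\ell_{j+1},\qquad B_j=wh_j+Kh_{j+1}.$$

By (2.1), $L_0=2K$ and, for $j\ge0$,

$$B_j=(1+\theta)L_j+\theta L_{j-1},\qquad L_{j+1}=2w+2K+(1+\theta)L_j+B_j. \tag{4.3}$$

In particular, $L_j\ge2(1+\theta)L_{j-1}$ and $B_j\le\gamma L_j$.

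We build a binary tree whose root has height $k$ and whose $2^{k+1}$ leaves have height $-1$. Each node has a *position* $a$, which is $0$ for the root. A node of height $j\ge0$ has a *lower* child at position $a$ and an *upper* child at position $a+L_j-L_{j-1}$.

A node of height $j$ has arm lengths

$$(e_-,e_+)=\begin{cases}(\theta L_j,\ \gamma L_j)&\text{for an upper child},\\ (\gamma L_j,\ B_j)&\text{for the root or a lower child, if }\theta\ge1,\\ (0,\ B_j)&\text{for the root or a lower child, if }\theta=0 .\end{cases}$$

Its frame has the posts

$$(s_-,y_-)=(a-e_-,\ \gamma a+e_-+K),\qquad (s_+,y_+)=(a+e_++2K,\ \gamma a+e_++K). \tag{4.4}$$

We write $F_v$, $R_v$, $J_v$ and $\Omega_v$ for the floor, roof, interval and region of node $v$.

**Lemma 4.4**

(i) If $v'$ is a child of $v$, then $F_{v'}\le R_v$ and $J_{v'}\subseteq J_v$.

(ii) The two children of a node of height at least $1$ have disjoint regions.

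(iii) If a leaf has position $a_0$, and $v$ is this leaf or one of its ancestors, then $F_v(a_0+K)\le\gamma a_0$.

**Proof.** (i) The roof is 1-Lipschitz, so for the first assertion it suffices that the posts of $v'$ lie under $R_v$. Over the posts (4.4) of a node of height $j$, the maxima of $y+s$, $y-s$ and $y$ are

$$2(1+\theta)a+2e_++3K,\qquad2\theta a+2e_-+K,\qquad\gamma(a+L_j)+K .$$

These three numbers define the roof, so we must show that none increases from parent to child. This is clear for the third. With primes marking the child, the other two conditions are

$$(1+\theta)(a'-a)+e_+'\le e_+,\qquad\theta(a'-a)+e_-'\le e_- . \tag{4.5}$$

Every node of height $j$ has $e_+\ge B_j$ and $e_-\ge\theta L_j$. For the upper child, the left sides of (4.5) are exactly $B_j$ and $\theta L_j$. For the lower child, $a'=a$ and $e_+'=B_{j-1}\le B_j$. Also $e_-'=0$ if $\theta=0$, while if $\theta\ge1$,

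$$e_-'=\gamma L_{j-1}\le2\theta(1+\theta)L_{j-1}\le\theta L_j . \tag{4.6}$$

This proves (4.5). Since $a'\ge a$, it also gives $s_-\le s_-'$ and $s_+'\le s_+$, so the intervals are nested.

(ii) For a parent of height $j\ge1$, the upper child has $s_-=a+L_j-(1+\theta)L_{j-1}$, and the lower child has $s_+=a+B_{j-1}+2K$. By (4.3), the difference is $2w$.

(iii) Node $v$ has position $a\le a_0$. At $s=a_0+K$, its left post contributes at most $y_-+s_--s=(\gamma+1)a-a_0$ to the floor. Its right post contributes at most $y_+-s_++s=(\gamma-1)a+a_0$. Both are at most $\gamma a_0$. □

**Lemma 4.5** There are positive measures $\tau_o$ on $J_{\rm root}$, one for each leaf $o$, with the following properties.

(i) If $o$ and $o'$ lie below $v$, then $\tau_o$ and $\tau_{o'}$ are equivalent, and their difference is supported in $J_v$.

(ii) Let $o$ have position $a_0$, and let $\tau$ be $\tau_o$ plus any positive measure of mass at most $1/2$. Then the multiplier of problem (4.1) satisfies $a_0<\log\lambda_*<a_0+K$.

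(iii) Each $\tau_o$ has mass at most $e^{\gamma L_k+2K}$. Together they use at most $2^{k+1}(4D+5)$ points.

**Proof.** We work upwards from the leaves. After a node $v$ of height $j$ has been treated, the current measures of all leaves below it will be supported in $J_v$. They will all be equivalent to one signed measure $\pi_v$ on $J_v$, with $\|\pi_v\|_{F_v}\le32^{j+1}$.

A leaf at position $a_0$ starts with one atom of mass $e^{\gamma a_0+K}$ at $t=e^{a_0}$. This measure has norm $1$, and we take it as $\pi_o$.

Now let $v$ have height $j\ge0$ and children $v'$ and $v''$. By Lemmas 4.4(i) and 4.3, $\pi_{v'}$ and $\pi_{v''}$ are equivalent to measures $\pi'$ and $\pi''$ on $J_v$, each with $F_v$-norm at most $16\cdot32^j$. Add the positive part $(\pi''-\pi')_+$ to the measure of every leaf below $v'$, and $(\pi'-\pi'')_+$ to that of every leaf below $v''$. All of these measures are now equivalent to the atomwise maximum $\pi_v=\max(\pi',\pi'')$. This maximum and the two added measures each have $F_v$-norm at most $32^{j+1}$.

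Later additions are common to all leaves below $v$, which proves (i).

The final $\tau_o$ is a sum of pieces, one for each node $v$ on the path to the root. Their $F_v$-norms sum to at most $2\cdot32^{k+1}=e^K/16$. Every floor is at most $\gamma L_k+K$, and each internal node adds at most $4D+4$ points. This proves (iii).

For (ii), note that $G(\lambda)$ has the sign of $\lambda^\gamma-\lambda\|x(\lambda)\|^2$. At $\lambda=e^{a_0}\ge1$, the original atom alone contributes at least $e^{\gamma a_0+K}/9>\lambda^\gamma$ to (4.2). So $\lambda_*>e^{a_0}$.

The kernel in (4.2) is at most $e^{-|\log\lambda-\log t|}$. Since $F_v$ is 1-Lipschitz, the piece for node $v$ contributes at most $e^{F_v(\log\lambda)}$ times its norm. At $\lambda=e^{a_0+K}$, Lemma 4.4(iii) therefore gives

$$\lambda\|x(\lambda)\|^2\le\tfrac1{16}e^{\gamma a_0+K}+\tfrac12<\lambda^\gamma .$$

So $\lambda_*<e^{a_0+K}$. □

### 4.4 Proof of Theorem 2.1(ii)

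Take a method as in the theorem. By adding unused factorizations, we may assume that it makes exactly $k$. From its output $x$, form

$$\hat\lambda=\|Hx+c\|\ \text{ for (1.1)},\qquad\hat\lambda=\|x\|^{p-2}\ \text{ for (1.2)}.$$

This costs at most one more product. If $x$ is an $\epsilon$-solution and $\lambda_*\ge1$, then $\frac12\lambda_*\le\hat\lambda\le\frac32\lambda_*$.

Use the tree of §4.3 with $m=\lceil9(N+\log\kappa)\rceil\ge4(N+1)+1$. We shall show that

$$\log\kappa<E_k\big(\tfrac12w+(2+2\theta)K\big). \tag{4.7}$$

Since $e^{w/2}=16D\le1600(N+\log\kappa)$, this gives the theorem.

Suppose that (4.7) fails. By (2.2), $E_{k+1}\le(3+4\theta)E_k$. Hence the root satisfies

$$s_++w=B_k+2K+w=\tfrac12wE_k+K\big(\tfrac12E_{k+1}+1\big)\le\log\kappa .$$

So $J_{\rm root}\subset(0,\kappa/4]$, and the problems (4.1) built on this interval satisfy (1.3). As $\gamma L_k\le2B_k$, each $\tau_o$ has mass at most $\kappa^2$. Also $\kappa\ge e^{2K}=2^{10k+20}$.

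*The random problems.* Let $\mathcal A$ be the set of all anchors of the intervals of internal nodes. Let the diagonal values of $T$ be these anchors and the atoms of all the $\tau_o$. There are at most $A=2^{k+4}D$ of them. Put

$$\zeta=2^{-k-6},\qquad\eta=\zeta/A\ge1/(\kappa D).$$

For a leaf $o$, form $\tau$ by adding to $\tau_o$ the mass $\eta(1+\eta Z_t)$ at each $t\in\mathcal A$, where the $Z_t$ are independent standard normal variables. Except with probability $A\eta^2\le\zeta$, all the added masses lie in $[0,2\eta]$, and then Lemma 4.5(ii) applies.

Let $\mathbb P_o$ be the law of the simulated run of Lemma 4.1 with this random $\tau$. If the simulator meets an undefined operation, it halts, and the remaining poles and $\hat\lambda$ are given fixed values. The assumed bound on $n$, with $C$ large enough, makes the error in Lemma 4.1 at most $\zeta$.

Consider the two leaves of a node of height $0$ at position $a$. Their multipliers lie below $e^{a+K}$ and above $e^{a+2K}$ respectively. Call the lower leaf *misjudged* if $\hat\lambda\ge e^{a+3K/2}$, and the upper leaf *misjudged* if $\hat\lambda<e^{a+3K/2}$. An $\epsilon$-solution never leads to a misjudgement, so

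$$\sum_o\mathbb P_o(o\text{ is misjudged})\le2^{k+1}\big(2^{-k-2}+2\zeta\big)=\tfrac9{16}. \tag{4.8}$$

*Indistinguishability.* Let $v$ be an internal node. The *$v$-record* of a run is its sequence of poles, up to and including the first that lies in $\Omega_v$. If there is no such pole, it consists of all $k$ poles and $\hat\lambda$. We claim that, for leaves $o$ and $o'$ below $v$, the laws of the $v$-record under $\mathbb P_o$ and $\mathbb P_{o'}$ differ by at most $\zeta$ in total variation.

We may suppose that the simulator requests the integrals of a basis of $\mathcal R_i$, which it extends as $i$ grows. We take this basis orthonormal for the inner product $\sum_{t\in\mathcal A}f(t)\tilde f(t)$. It has at most $m+1$ members. Conditional on the past, each new integral is normal with variance $\eta^4$, and its means under the two laws differ by $\int f\,d(\tau_o-\tau_{o'})$.

Until the $v$-record is complete, Lemmas 4.2 and 4.5(i) bound this difference by $4^{1-m}\kappa^2$. The chain rule for relative entropy and Pinsker's inequality now bound the total variation distance by

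$$\frac{\sqrt{m+1}\;4^{1-m}\kappa^2}{2\eta^2}\le200\,m^2\sqrt{m+1}\;4^{-m}\kappa^4\le\frac1\kappa\le\zeta .$$

Here we used $2^m\ge\kappa^5$ and $m\ge20$. This proves the claim.

*The walk.* The poles $z_1,\dots,z_k$ define a walk from the root to a node of height $0$. At step $i$, move to the lower child if $z_i$ is outside that child's region, and to the upper child otherwise. By Lemma 4.4(i) and (ii), if the walk reaches $v$ after $i$ steps, then $z_1,\dots,z_i\notin\Omega_v$. So the event that the walk visits a given child of $v$ is determined by the $v$-record.

Choose a leaf $o(v)$ below each internal node $v$, and let

$$q_v=\mathbb P_{o(v)}(\text{the walk visits }v).$$

If $v$ has height at least $1$ and children $v'$ and $v''$, the claim gives $q_{v'}+q_{v''}\ge q_v-2\zeta$. Hence the values $q_v$ at height $0$ sum to at least $1-2^{k+1}\zeta$.

If the walk visits a node $v$ of height $0$, then $\hat\lambda$ is part of the $v$-record, and it misjudges exactly one of the two leaves. By the claim, the probabilities of misjudgement for these two leaves sum to at least $q_v-\zeta$. Therefore

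$$\sum_o\mathbb P_o(o\text{ is misjudged})\ge1-3\cdot2^k\zeta=\tfrac{61}{64}.$$

This contradicts (4.8), and proves (4.7). The matrix $T$ is the same for all leaves and is known to the simulator, so the method may be told its eigenvalues. □

## 5 Comments and conclusions

Within the model of §2.1, Theorem 2.1 gives the exact exponent of the trade-off between factorizations and solves, for strictly convex trust-region problems and for regularisation powers $2<p\le3$. The two problems have the same exponent when no factorization is allowed. As soon as one is allowed, regularisation is cheaper by a power of $\kappa$.

The algorithm extends to several related problems.

- For the norm $\sqrt{x^TMx}$ used in [7], suppose that $M\preceq H\preceq\kappa M$. One Cholesky factorization of $M$ reduces the problem to the present one, and the shifted matrices to be factorized are $H+\lambda M$.
- If $0\preceq H\preceq I$ and $\Delta=1$, replacing $H$ by $H+\epsilon I$ changes the objective of (1.1) by at most $\epsilon/2$. The algorithm then applies with $\kappa=1+1/\epsilon$.
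- For an indefinite trust-region problem, suppose that some $\lambda_0\in[0,\lambda_*]$ is known, together with positive bounds on the spectrum of $H+\lambda_0I$. Replacing $H$ by $H+\lambda_0I$ leaves the solution unchanged. We have not treated the search for such a $\lambda_0$, or the hard case.

Three questions are left open. For $p>3$ we claim only the upper bound; inequality (4.6) fails for large $p$, and the optimal recurrence may change there. Our lower bound says nothing about methods that fail with probability above $2^{-k-2}$, or that inspect the triangular factors. Finally, the analysis is in exact arithmetic, and the behaviour of Algorithm 3.1 under rounding has not been studied.

## Appendix A

**Proof of Lemma 4.1.** We reveal $U$ gradually, as in [4, 13]. Conditional on adaptively revealed relations $Uq_j=\bar q_j$ between orthonormal vectors, $U$ is uniform among the orthogonal matrices that satisfy them.

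Let $\Gamma=(g_1,\dots,g_N)$ have independent standard normal entries. Start with $\bar q_1=\bar c/\|\bar c\|$ and a uniformly random unit vector $q_1$, and give the method $c=\|\bar c\|q_1$.

The $i$th vector operation asks for $U^T\phi(T)Uy$, where $\phi(t)$ is $1+t$ or $1/(t-z)$. We answer it in two stages.

1. If $y$ is outside the span of the $q_j$, append its normalised orthogonal component to that list. As its image, take the normalised component of $g_i$ orthogonal to the $\bar q_j$. This determines $Uy$.
2. If $\phi(T)Uy$ is outside the span of the $\bar q_j$, append its normalised orthogonal component to that list. As its preimage, draw a uniformly random unit vector orthogonal to the $q_j$. This determines the answer.

Since $g_i$ has not been used before, this process gives the run exactly the right law.

By induction, every vector on the image side that occurs up to operation $i$ has the form

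$$f_0(T)\bar c+\sum_lf_l(T)g_l,$$

where the $f_l=P_l/Q_i$ are known and $\deg P_l\le i$. The process needs only inner products of such vectors.

Let $\Gamma_t$ be the block of rows of $\Gamma$ on which $T$ equals $t$. Let $\xi_t^T$ be its first row, and put $W_t=\Gamma_t^T\Gamma_t$. The required inner products are determined by

$$\bar c^Tf(T)\bar c=\int tf\,d\tau,\qquad\Gamma^Tf(T)\bar c=\sum_tf(t)\sqrt{t\,\tau(\{t\})}\;\xi_t,\qquad\Gamma^Tf(T)\Gamma=\sum_tf(t)W_t, \tag{A.1}$$

for functions $f=P/Q_i^2$ with $\deg P\le2i$.

Next we show that $\xi_t$ and $W_t$ are nearly independent. Let $\Gamma_t$ have $d$ rows. We may assume $d\ge2N+6$, since otherwise the lemma is trivial for large $C_0$. By the polar decomposition, $\xi_t=W_t^{1/2}\vartheta$, where $\vartheta$ is independent of $W_t$ and consists of the first $N$ coordinates of a uniform unit vector in $\mathbb R^d$. Diaconis and Freedman [6] show that the law of $\sqrt d\,\vartheta$ is within $2(N+3)/(d-N-3)$ of $\mathcal N(0,I)$ in total variation.

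By Pinsker's inequality, the distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I)$ is at most twice the Frobenius norm of $\Sigma-I$. For $\Sigma=W_t/d$, the expected square of this norm is $N(N+1)/d$. So replacing $\xi_t$ by a standard normal vector independent of $W_t$ changes their joint law by $O(N/\sqrt d)$. Doing this in every block changes the law of the run by $O(NA^{3/2}n^{-1/2})$. In the modified process, we halt if an operation is undefined.

The simulator can run the modified process. It draws the $W_t$ itself, and it requests the first quantity in (A.1). The entries of the second quantity are independent centred Gaussian processes in $f$, with covariance $\int tf\tilde f\,d\tau$. The simulator samples them sequentially from their conditional distributions. All the integrands needed up to operation $i$ lie in $\mathcal R_i$. □

## Appendix B

**Proof of Lemma 4.2.** Scale $f$ so that $|f|\le1$ at the anchors. Consider Lagrange interpolation at $m+1$ equally spaced points of an interval of length $h$. At a point within distance $r$ of every node, the moduli of the basis polynomials sum to at most

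$$(2mr/h)^m/m!\le(2er/h)^m .$$

On the circle $|t'|=2t_+$, use the anchors in $[t_+/2,t_+]$, for which $r/h\le6$. For each such anchor $t$ and each zero $z$ of $Q$, we have $|t-z|\le\frac52|t'-z|$. Interpolating $P$ therefore gives $|f(t')|\le(30e)^m$.

On the circle $|t'|=t_-/2$, use the anchors in $[t_-,2t_-]$. Now $r/h\le\frac52$ and $|t-z|\le9|t'-z|$, so $|f(t')|\le(45e)^m$.

Thus $|f|\le2^{8m}$ on both circles, and $f$ is analytic between them. By Cauchy's estimates, the terms of its Laurent series with $|j|>D$ sum to at most $2^{8m+1-D}=2^{1-2m}$ in modulus on $J$. The other terms integrate to zero against $\tau-\tau'$. □

**Proof of Lemma 4.3.** Give the $(2D+1)$-dimensional space of real Laurent polynomials $g(t)=\sum_{|j|\le D}g_jt^j$ the norm $\max_{t\in J}e^{F(\log t)}|g(t)|$. The unit ball of the dual space is the convex hull of the functionals $g\mapsto\pm e^{F(\log t)}g(t)$ with $t\in J$. By Carathéodory's theorem, it therefore suffices to prove that

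$$|g(t)|\le e^{-F(\log t)}\ \text{ on }J\quad\Longrightarrow\quad|g(t)|\le16\,e^{-R(\log t)}\ \text{ on }J. \tag{B.1}$$

Outside $[s_-,s_+]$ we have $F\ge R$, so only $\log t\in[s_-,s_+]$ needs attention.

By the symmetry $t\mapsto1/t$, we may assume $y_+\ge y_-$. By scaling $t$ and $g$, we may assume $s_+=y_+=0$. Put $r=e^{s_-}\le1$ and $\alpha=e^{s_--y_-}$. The frame condition gives $\alpha\le1$. The hypothesis of (B.1) implies

$$|g(t)|\le t\ \text{ on }[1,64D^2],\qquad|g(t)|\le\alpha/t\ \text{ on }[r/(64D^2),r]. \tag{B.2}$$

Write $g(t)=g_0+tP(t)+t^{-1}Q(1/t)$, where $P$ and $Q$ are polynomials of degree less than $D$. Let $\bar P=\max_{[0,1]}|P|$ and $\bar Q=\max_{[0,1/r]}|Q|$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $D$ that is bounded by $1$ on $[16,64D^2]$ is bounded on $[0,16]$ by

$$\cosh\left(2D\operatorname{artanh}\tfrac1{2D}\right)<2 .$$

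Apply this to $P$ and, after scaling, to $Q$. With (B.2), it gives

$$\bar P\le2+\frac{|g_0|}8+\frac{\bar Q}{128},\qquad\bar Q\le2\alpha+\frac{r|g_0|}8+\frac{r^2\bar P}{128}. \tag{B.3}$$

Evaluating $g$ at $t=1$ gives $|g_0|\le1+\bar P+\bar Q$. Adding the inequalities (B.3) then yields $\bar P+\bar Q\le6$ and $|g_0|\le7$. Substituting these in the second of them gives $\bar Q\le2\alpha+r$. Hence, for $r\le t\le1$,

$$|g(t)|\le7+6+\frac{2\alpha+r}t\le16\max\left(1,\frac\alpha t\right)\le16\,e^{-R(\log t)} .$$

This proves (B.1). □
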